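# Counting Modes That Cannot Be Located: Optimal Confidence Bounds From the Moments of a Block

Claude

*Autonomous unpublished manuscript*

Multiscale methods bound the number of modes of a density from below by exhibiting intervals of increase and decrease. We show that this can lose a power of the sample size, and we determine how many modes can be certified when they need not be located. Our bound uses the second, third, and fourth moments of the local statistics in a block. It has a guaranteed finite sample confidence level for every density and takes $O(n\log^2 n)$ steps to compute.

For uniformly bounded densities on $[0,1]$ with $k$ pronounced modes, a sample of order $k^{2/3}$ is necessary and sufficient to certify order $k$ modes. Thus $n$ observations can certify order $n^{3/2}$ modes. For self-similar densities of Hölder smoothness $0<\beta<1$, the minimax number of certifiable modes is of order $n^{\gamma(\beta)}$, where
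$$\gamma(\beta)=\max\Big\{\frac{4}{8\beta+3},\ \frac{3(1-2\beta)}{4\beta+2}\Big\}.$$
If such a density is bounded away from zero, no procedure can locate more than order $n^{1/(2\beta+1)}$ of its modes. The rates are sharp up to constant factors. When the relevant scale is unknown, our guarantee loses a factor $\log\log n$ in sample size.

**Key Words:** Block criterion; Lower confidence bound; Minimax rate; Number of modes.

## 1. INTRODUCTION

A basic question about a density $f$ is how many modes it has. Let $M(f)$ be the smallest number of intervals into which the line can be split so that, on each of them, a version of $f$ is first nondecreasing and then nonincreasing. Donoho (1988) showed that an iid sample $X_1,\dots,X_n$ yields nontrivial confidence bounds for $M(f)$ only from below. Fix $\alpha\in(0,1/3)$. We call a possibly randomized statistic $\tilde M$ *honest* if
$$\mathbb P_f\{\tilde M\le M(f)\}\ge 1-\alpha\qquad\text{for every density } f.$$
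We ask how large an honest bound can be.

One approach minimizes the number of modes over a neighborhood of the data; see Donoho (1988), Hengartner and Stark (1995), and Davies and Kovac (2004). A second approach finds intervals on which $f$ must increase or decrease and counts their alternations. Dümbgen and Walther (2008) did this with the scale-dependent critical values of Dümbgen and Spokoiny (2001). Rufibach and Walther (2010) grouped the local statistics into blocks of similar scale and gave each block its own significance level. Both procedures detect a single increase with the optimal constant. Related bounds were given by Li et al. (2020) for histograms, and by Jang and Walther (2024) and Hore and Ramdas (2026) for change points.

Optimality for a single feature does not carry over to the count. Suppose $f$ has about $K$ oscillations of width $1/K$ and small height $a$. The guarantees of Dümbgen and Walther (2008, theorem 4.2) require $na^2\gtrsim K\log K$. We will see that $na^2\gtrsim K^{3/4}$ suffices to certify order $K$ modes. For heights of order one, $n\gtrsim K^{2/3}$ suffices, so most of the oscillations need not contain any observation.

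The idea is to keep the blocks of Rufibach and Walther (2010) but to use moments in place of the maximum over a block. The second moment shows that $f$ fluctuates at the scale of the block. The third and fourth moments show that the fluctuation is not confined to a few places. A comparison with a coarser scale shows that it cannot be produced by long monotone stretches.

Several ingredients have precedents. Moment inequalities bound the number of species from below (Chao 1984), and a fourth moment ratio measures the number of genetic effects (O'Connor et al. 2019). Pair and triple collisions give the exponent $2/3$ in testing whether a discrete distribution is uniform on some set (Batu and Canonne 2017; Diakonikolas, Kane, and Stewart 2018). Without an upper bound on the individual effects, counting gains only logarithmic factors over individual detection; see Carpentier and Verzelen (2019) for Gaussian means and Wu and Yang (2019) for support size. Our impossibility proofs use moment matching as in Lepski, Nemirovski, and Spokoiny (1999). To our knowledge, the polynomial gap for modes and the rates that describe it are new.

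Section 2 limits the number of modes that can be located and sets up the counting problem. Section 3 gives a deterministic inequality and its empirical version. Section 4 combines the blocks and states the main optimality result. Sections 5 and 6 treat bounded densities, rough densities, and regression. Section 7 concludes, and Section 8 contains remarks. The proofs of all numbered results are in the Appendix.

## 2. LOCATING VERSUS COUNTING

A *locating procedure* reports disjoint open subintervals of $[0,1]$ such that, for every density, with probability at least $1-\alpha$ the density is not almost everywhere constant on any of them. Disjoint confidence intervals for increases, decreases, or modes are examples.

**Proposition 1.** *Let $f\ge 1/L$ be a density on $[0,1]$ with modulus of continuity $\omega$. There is $c=c(\alpha,L)>0$ such that if $k\ge48$ and*
$$n\sum_{j:\,2^{-j}\le 12/k}\omega(2^{-j})^2\le ck,$$
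*then every locating procedure reports $k$ or more intervals with $\mathbb P_f$-probability at most $3\alpha$.*

If $\omega(t)\le a\min(1,Kt)$, then locating order $K$ modes requires $na^2\gtrsim K$. If $\omega(t)\le Lt^\beta$, then at most order $n^{1/(2\beta+1)}$ modes can be located. These limits hold even for procedures tailored to $f$.

For $K=2^l$, let $I_1,\dots,I_K$ be the equal bins of $[0,1]$. Let $\bar f_i$ be the average of $f$ on $I_i$, and let $\Pi_Kf$ be the histogram with these heights. For $a\in(0,1]$, $\beta\in[0,1)$, and $L\ge1$, let $\mathcal F_\beta(K,a,L)$ consist of the densities $f\le L$ on $[0,1]$ with
$$\frac1K\sum_{i<K}(\bar f_{i+1}-\bar f_i)^2\ge \frac{a^2}{L^2},\qquad |f(x)-f(y)|\le La(1+K|x-y|)^\beta\quad(x,y\in[0,1]). \tag{2.1}$$
Thus $f$ fluctuates by about $a$ at scale $1/K$, and its fluctuations grow sublinearly with distance. No periodicity or particular shape is assumed.

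With $s=na^2$, our benchmark is
$$\mathcal N(n,K,a):=\min\Big\{K,\ \ \frac{s^2}{\sqrt K}+Ka^2,\ \ \frac{s^3}{K},\ \ \Big(\frac{sn}{K}\Big)^3\Big\}. \tag{2.2}$$

## 3. A DETERMINISTIC INEQUALITY

Fix $m>0$ and put $\mu_i=m\int_{I_i}f$ and $\delta_i=\mu_{i+1}-\mu_i$. The moments of the block are
$$S_2=\sum_{i<K}\delta_i^2,\qquad S_3=\sum_{i<K}\delta_i^2(\mu_i+\mu_{i+1}),\qquad S_4=\sum_{i<K}\delta_i^4 .$$
For an integer $T\le K$, let $t_w=\min(1+wT,K)$. The $w$th *window* consists of the bins $t_{w-1},\dots,t_w$, for $1\le w\le\lceil (K-1)/T\rceil$. Put $G=\sum_w(\mu_{t_w}-\mu_{t_{w-1}})^2$.

**Lemma 1.** *Let $\Delta=\big(S_2-\min\{G,(2KGS_4/T)^{1/3}\}\big)_+$. For every density $f$, with $0/0:=0$,*
$$M(f)\ge\frac1{4T}\max\Big\{\frac{\Delta^2}{S_4},\ \frac{\Delta^3}{S_3^2}\Big\}. \tag{3.1}$$

To use (3.1), take five independent samples of Poisson$(m)$ size, with bin counts $N_i^{(1)},\dots,N_i^{(5)}$. Put $D_i^{(r)}=N^{(r)}_{i+1}-N^{(r)}_i$ and
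$$\hat S_2=\sum D_i^{(1)}D_i^{(2)},\qquad \hat S_3=\sum D_i^{(1)}D_i^{(2)}\big(N_i^{(3)}+N_{i+1}^{(3)}\big),\qquad \hat S_4=\sum D_i^{(1)}\cdots D_i^{(4)} .$$
Define $\hat G$ like $\hat S_2$, using the differences between the end bins of each window. These estimators are unbiased. Their accuracy depends on $W_p=\sum\mu_i^p$, which we estimate by $\hat W_p=\sum N_i^{(1)}\cdots N_i^{(p)}$.

**Lemma 2.** *There is an absolute constant $\kappa$ such that, for every density, the following hold simultaneously with probability at least $0.95$:*
$$|\hat W_p-W_p|\le \tfrac12W_p+\kappa\quad(2\le p\le5),\qquad |\hat S_3-S_3|\le\kappa\sqrt{W_3+W_5},$$
$$|\hat S_p-S_p|\le\tfrac12S_p+\kappa\sqrt{W_p}\quad(p=2,4),\qquad |\hat G-G|\le\tfrac12G+\kappa\sqrt{W_2}.$$

On this event $\bar W_p:=2(\hat W_p+\kappa)\ge W_p$. Hence
$$\underline S_2=\tfrac23\big(\hat S_2-\kappa\bar W_2^{1/2}\big)$$
is a lower bound for $S_2$, and
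$$\bar G=2\big(\hat G_++\kappa\bar W_2^{1/2}\big),\quad \bar S_3=(\hat S_3)_++\kappa(\bar W_3+\bar W_5)^{1/2},\quad \bar S_4=2\big((\hat S_4)_++\kappa\bar W_4^{1/2}\big)$$
are upper bounds for $G,S_3,S_4$. Let $\hat M_{K,T}$ be the right side of (3.1) with these four bounds substituted.

Given $n'$ observations, we set $m=n'/10$ and draw the five sample sizes. If their sum exceeds $n'$, we put $\hat M_{K,T}=0$. Then $\hat M_{K,T}\le M(f)$ with probability at least $0.95$, whatever $f$ is.

## 4. THE BLOCK BOUND

We combine the scales with significance levels that decay quadratically, following Rufibach and Walther (2010). The integer $l_0$ in Table 1 is a guess at the relevant block. Without such a guess we take $l_0=0$.

*Table 1. Computation of the block bound $\hat M$.*

| Step | For each pair $1\le t\le l\le 2\log_2 n$ |
|---|---|
| 1 | Set $\alpha_{l,t}=\frac{\alpha}{3}(1+\lvert l-l_0\rvert)^{-2}2^{-t}$. |
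| 2 | Let $r$ be the smallest odd integer that is at least $3\log(1/\alpha_{l,t})$. Skip the pair if $r>n$. |
| 3 | Compute $\hat M_{2^l,2^t}$ on $r$ disjoint subsamples of size $\lfloor n/r\rfloor$ and take the median. |
| Output | $\hat M$ is the maximum of $1$ and all the medians. |

Write $n_l=n/\log(e+|l-l_0|)$.

**Theorem 1.** *The bound $\hat M$ is honest. There are constants $c,C>0$, depending only on $\alpha,\beta,L$, such that for every $K=2^l$, $a\in(0,1]$, and $f\in\mathcal F_\beta(K,a,L)$:*

*(i) If $\beta<1/2$ and $n_la^2\ge C\sqrt K$, then $\mathbb P_f\{\hat M\ge c\,\mathcal N(n_l,K,a)\}\ge1-\alpha$.*

*(ii) If $\beta<1$ and $n_la^2\ge CK^{3/4}$, then $\mathbb P_f\{\hat M\ge cK\}\ge1-\alpha$.*

The procedure does not use $a$, $\beta$, or $L$. The converse applies even to procedures that know these parameters and $K$.

**Theorem 2.** *Let $K=2^l\ge4$, $a\in(0,1]$, $L\ge60$, and let $\tilde M$ be honest. There are constants $c,C>0$, depending only on $\alpha$, such that:*

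*(i) If $na^2\le c\sqrt K$, then $\mathbb P_f\{\tilde M>1\}\le2\alpha$ for some $f\in\mathcal F_0(K,a,L)$.*

*(ii) If $na^2\ge\sqrt K$, then $\mathbb P_f\{\tilde M>C\mathcal N(n,K,a)\}\le2\alpha$ for some $f\in\mathcal F_0(K,a,L)$.*

The threshold $na^2\asymp\sqrt K$ is the usual one for goodness-of-fit testing (Ingster and Suslina 2003). Since $\mathcal F_0\subset\mathcal F_\beta$, above this threshold (2.2) is the minimax number of certifiable modes for $\beta<1/2$ and $L\ge60$.

The last three terms of (2.2) correspond to ways of imitating many small oscillations by fewer large ones. The term $s^2/\sqrt K$ comes from a symmetric mixture of peaks and dips, which matches three moments. The term $Ka^2$ is added because a dip cannot go below zero. The term $s^3/K$ comes from tall peaks alone, which match two moments. The last term replaces it when the sample is too small to put three observations in a typical bin.

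## 5. BOUNDED DENSITIES

The case $a=1$ can be stated without reference to bins. Let $M_\epsilon(f)$ be the smallest number of modes of a density within $L^1$ distance $\epsilon$ of $f$. For $k\ge1/\epsilon$, let $\mathcal G(k,\epsilon)$ consist of the densities $f\le1/\epsilon$ on $[0,1]$ with $M(f)\le k$ and $M_\epsilon(f)>\epsilon k$. This is what we mean by having order $k$ pronounced modes.

**Corollary 1.** *Let $\epsilon$ be smaller than a suitable absolute constant. There are $c,C>0$, depending only on $\alpha,\epsilon$, such that the following hold for $n\ge C\sqrt k$. With $l_0=\lceil\log_2k\rceil$,*
$$\mathbb P_f\{\hat M\ge c\min(k,n^6/k^3)\}\ge1-\alpha\quad\text{for every } f\in\mathcal G(k,\epsilon).$$
*For every honest $\tilde M$,*
$$\mathbb P_f\{\tilde M> C\min(k,n^6/k^3)\}\le2\alpha\quad\text{for some } f\in\mathcal G(k,\epsilon).$$

So order $k$ modes can be certified exactly when $n\gtrsim k^{2/3}$. By contrast, a count of disjoint intervals with endpoints at the observations never exceeds $n$.

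The certified fraction in Corollary 1 may be small. Higher moments recover almost all pronounced modes and still save a power of $k$.

**Theorem 3.** *For every $\epsilon\in(0,1)$ there are $\delta=\delta(\epsilon)>0$ and $k_0=k_0(\alpha,\epsilon)$ with the following property. If $k\ge k_0$ and $n\ge k^{1-\delta}$, there is an honest bound $\tilde M$, depending on $k$ and $\epsilon$, such that*
$$\mathbb P_f\{\tilde M\ge M_\epsilon(f)-\epsilon k\}\ge1-\alpha$$
*for every density $f\le1/\epsilon$ on $[0,1]$ with $M(f)\le k$.*

## 6. ROUGH DENSITIES AND REGRESSION FUNCTIONS

A density that oscillates on all scales has infinitely many modes. The question is then how fast an honest bound can grow. For $0<\beta<1$, let $\mathcal S(\beta,L)$ be the set of densities on $[0,1]$ with
$$|f(x)-f(y)|\le L|x-y|^\beta,\qquad \|f-\Pi_{2^j}f\|_2\ge L^{-1}2^{-j\beta}\quad(j\ge0). \tag{6.1}$$
This is a self-similarity condition of the kind used by Giné and Nickl (2010) and Nickl and Szabó (2016). Here it is needed only for power. Let $\gamma=\gamma(\beta)$ be as in the abstract.

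**Theorem 4.** *Let $0<\beta<1$ and $n\ge16$. There are $c,C>0$, depending only on $\alpha,\beta,L$, such that:*

*(i) For a suitable $l_0=l_0(n,\beta)$, every $f\in\mathcal S(\beta,L)$ satisfies $\mathbb P_f\{\hat M\ge cn^\gamma\}\ge1-\alpha$. For $l_0=0$ the same holds with $(n/\log\log n)^\gamma$ in place of $n^\gamma$.*

*(ii) If $L\ge L_0(\beta)$, then for every honest $\tilde M$ there is $f\in\mathcal S(\beta,L)$, with $f\ge1/2$, such that $\mathbb P_f\{\tilde M>Cn^\gamma\}\le2\alpha$.*

The two expressions in $\gamma(\beta)$ agree at $\beta_*=(\sqrt{73}-5)/48\approx0.074$. The fourth moment gives the optimal rate for $\beta>\beta_*$, and the third moment for $\beta<\beta_*$. Table 2 compares the rate with Proposition 1.

*Table 2. Exponents of $n$ for densities in $\mathcal S(\beta,L)$ that are bounded away from zero.*

| $\beta$ | $\to0$ | $1/8$ | $1/4$ | $1/2$ | $\to1$ |
|---|---|---|---|---|---|
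| Modes certified | $3/2$ | $1$ | $4/5$ | $4/7$ | $4/11$ |
| Modes located, at most | $1$ | $4/5$ | $2/3$ | $1/2$ | $1/3$ |

The bound also applies to regression. Let $Y_i=g(X_i)+\varepsilon_i$, where the $X_i$ are iid uniform on $[0,1]$ and the errors are iid, independent of the design, and otherwise arbitrary. Retain $X_i$ with probability $\phi(Y_i)$, where $\phi$ is the logistic function. Given their number, the retained points are iid with density proportional to $\Psi\circ g$, where $\Psi(t)=\mathbb E\phi(t+\varepsilon_1)$. Since $\Psi$ is strictly increasing, $\hat M$ is an honest bound for the number of modes of $g$.

If $g$ satisfies (6.1), so does this density, with a different $L$. Indeed, $\Psi$ is bi-Lipschitz on the range of $g$, and
$$\|g-\Pi_Kg\|_2^2=\frac K2\sum_i\iint_{I_i^2}\{g(x)-g(y)\}^2\,dx\,dy.$$
Hence order $(n/\log\log n)^{\gamma}$ modes of $g$ are certified with probability at least $1-\alpha-o(1)$, with a constant depending on $g$ and the error law. We claim no converse for regression.

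## 7. CONCLUSIONS

Counting modes and locating them have different optimal rates. On the classes studied here, three moments per block give the optimal order for the count, with a confidence level that is guaranteed for every density. The gain over locating procedures is a power of the sample size, and the certified number of modes can exceed the number of observations.

## 8. COMPUTATIONAL DETAILS AND REMARKS

**Remark 1.** Only pairs of bins that contain observations contribute to the statistics. After sorting, each pair $(l,t)$ takes $O(n)$ arithmetic operations, even if $K\gg n$. The total is $O(n\log^2n)$.

**Remark 2.** The constants have not been optimized, and the gain concerns densities with many modes. For a few modes one should use a locating procedure. The maximum of the two bounds, each computed at level $\alpha/2$, is honest.

**Remark 3.** For $1/2\le\beta<1$, Theorem 1 covers only the regime in which order $K$ modes are certified, which is all that Theorem 4 needs. We do not treat $\beta\ge1$, and we do not determine the exact price of an unknown scale.

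## APPENDIX: PROOFS

Constants $c,C$ may change from line to line.

### A.1 Proof of Proposition 1

Let $\mathcal D_0$ be the dyadic intervals of length at most one, and let $\mathcal D_1=\mathcal D_0+1/3$. At length $2^{-j}$, the endpoints of the two systems are at least $2^{-j}/3$ apart. So an open interval $J$ of length at most $2/k$ lies in a member of one system whose length is less than $6|J|$. Such a member is assigned to at most six disjoint intervals $J$.

If $k$ intervals are reported, at least $k/2$ have length at most $2/k$. Thus one of the events $B_0,B_1$ occurs, where $B_u$ says that at least $k/24$ members of $\mathcal D_u$ of length at most $12/k$ contain a reported interval.

Fix $u$. Mark each member of $\mathcal D_u$ of length at most $12/k$ independently with probability $48/k$. Obtain a density $g$ by replacing $f$ with its average on $W\cap[0,1]$, for each maximal marked interval $W$. Then
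$$n\,\mathbb E\int\frac{(g-f)^2}{f}\le \frac{48Ln}{k}\sum_{2^{-j}\le12/k}\omega(2^{-j})^2\le48Lc .$$
By Pinsker's inequality, the joint laws of marks and data under sampling from $f$ and from $g$ differ by at most $\sqrt{24Lc}$ in total variation.

Consider the event that a reported interval lies in a marked interval. Under $g$ it has probability at most $\alpha$. Under $f$ the marks are independent of the data, so it has probability at least $(1-e^{-2})\mathbb P_f(B_u)$. Hence $\mathbb P_f(B_u)\le3\alpha/2$ for small $c$. ∎

### A.2 Proofs of Lemmas 1 and 2

*Lemma 1.* Assume $M=M(f)<\infty$. There are at most $2M-1$ points that split the line into intervals on which $f$ is monotone. Each is interior to at most two windows. So $f$ is monotone on all but $4M$ windows. Let $B$ be the set of indices $t_{w-1}\le i<t_w$ belonging to the exceptional windows. Then $|B|\le4TM$.

In each remaining window the $\delta_i$ have the same sign and sum to $\mu_{t_w}-\mu_{t_{w-1}}$. There are at most $2K/T$ windows, so
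$$\sum_{i\notin B}\delta_i^2\le G,\qquad\Big(\sum_{i\notin B}|\delta_i|\Big)^2\le\frac{2KG}T .$$
Hölder's inequality $\sum\delta_i^2\le(\sum|\delta_i|)^{2/3}(\sum\delta_i^4)^{1/3}$, applied outside $B$, now gives $\sum_{i\in B}\delta_i^2\ge\Delta$. Since $|\delta_i|\le\mu_i+\mu_{i+1}$, we also have $\sum|\delta_i|^3\le S_3$. Therefore $\Delta\le|B|^{1/2}S_4^{1/2}$ and $\Delta\le|B|^{1/3}S_3^{2/3}$. ∎

*Lemma 2.* For any $p\ge1$,
$$\operatorname{Var}\hat W_p=\sum\{(\mu_i^2+\mu_i)^p-\mu_i^{2p}\}\le2^p\big(W_p+W_p^{2-1/p}\big). \tag{A.1}$$
Put $v_i=\mu_i+\mu_{i+1}$, so that $\sum v_i^p\le2^pW_p$. Each summand of $\hat S_p$ is independent of all but two others. Hence
$$\begin{aligned}
\operatorname{Var}\hat S_2&\le3\sum(2\delta_i^2v_i+v_i^2)\le C\big(S_2W_2^{1/2}+W_2\big),\\
\operatorname{Var}\hat S_3&\le3\sum\{(\delta_i^2+v_i)^2(v_i^2+v_i)-\delta_i^4v_i^2\}\le C(W_3+W_5),\\
\operatorname{Var}\hat S_4&\le3\sum\{(\delta_i^2+v_i)^4-\delta_i^8\}\le C\big(S_4^{3/2}W_4^{1/4}+W_4\big).
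\end{aligned}$$
The second line uses $|\delta_i|\le v_i$. The first line holds equally for $\hat G$, with $G$ in place of $S_2$. Apply Chebyshev's inequality to each of the eight statistics with error probability $1/160$. Then use Young's inequality, $Cx^\vartheta y^{1-\vartheta}\le x/4+C'y$ for $0<\vartheta<1$. ∎

### A.3 Proof of Theorem 1

A Binomial$(r,q)$ variable with $q\le0.1$ is at least $r/2$ with probability at most $(4q)^{r/2}\le e^{-r/3}$. So the median for $(l,t)$ exceeds $M(f)$ with probability at most $\alpha_{l,t}$. These levels sum to at most $\alpha$, which proves honesty.

By the same inequality, it suffices to prove the power bounds for one subsample with probability $0.9$. We choose $T=2^t$ below, depending only on $\beta$ and $L$. Since $\hat M\ge1$ and $\mathcal N\le K$, we may assume that $K$ exceeds any fixed constant, in particular $T$. For large $C$ the hypotheses imply $K\le n^2$ and $m\ge cn_l$. They also imply that the Poisson sample sizes exceed the subsample size with probability at most $0.05$. We work on the event of Lemma 2.

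Put
$$\lambda=m/K,\qquad\sigma=ma^2,\qquad E=K\lambda^2a^2=\sigma m/K .$$
We may assume $\sigma\ge\sqrt K$. Let $C_1$ denote constants that depend only on $L$. By (2.1),
$$S_2\ge E/L^2,\quad G\le C_1ET^{2\beta-1},\quad S_3\le C_1K\lambda^3a^2,\quad S_4\le C_1K\lambda^4a^4,\quad W_p\le C_1K\lambda^p .$$
Also $1\le\sqrt K\lambda=E\sqrt K/\sigma$. Lemma 2 therefore gives
$$\underline S_2\ge E\Big(\frac1{3L^2}-\frac{C_1\sqrt K}\sigma\Big),\qquad\bar G\le C_1E\Big(T^{2\beta-1}+\frac{\sqrt K}\sigma\Big). \tag{A.2}$$
It also gives $\bar S_4\le C_1(K\lambda^4a^4+\sqrt K\lambda^2+1)$. If $\lambda\le1$, it gives $\bar S_3\le C_1(K\lambda^3a^2+\sqrt{K\lambda^3}+1)$. Consequently
$$E^2/\bar S_4\ge C_1^{-1}\min\{K,\ \sigma^2/\sqrt K,\ E^2\}, \tag{A.3}$$
$$E^3/\bar S_3^2\ge C_1^{-1}\min\{Ka^2,\ \sigma^3/K,\ E^3\}\qquad\text{if }\lambda\le1. \tag{A.4}$$

(i) Since $\beta<1/2$, we can choose $T$, and then $C$, so that (A.2) yields $\underline S_2-\bar G\ge E/(6L^2)$. Then $\hat M_{K,T}$ is at least a constant times each of the left sides of (A.3) and (A.4).

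If $\sigma^2/\sqrt K\ge Ka^2$, then $m^2\ge K^{3/2}$, so $E^2\ge\sigma^2/\sqrt K$. The minimum in (A.3) is then at least $\mathcal N(m,K,a)/2$. Otherwise $m\sigma<K^{3/2}$, so $\lambda<1$, and the minimum in (A.4) is at least $\mathcal N(m,K,a)/2$. Finally, $\mathcal N(m,K,a)\ge c\,\mathcal N(n_l,K,a)$.

(ii) Suppose $\sigma\ge K^{3/4}$. Then $E\ge\sigma^2/K\ge\sqrt K$, and (A.3) gives $\bar S_4\le C_1E^2/K$. By (A.2),
$$2K\bar G\bar S_4/T\le C_1E^3(T^{2\beta-2}+T^{-1}).$$
Choose $T$ so that the cube root is at most $E/(12L^2)$. Then choose $C$ so that the hypothesis implies $\sigma\ge K^{3/4}$. For large $K$ the empirical value of $\Delta$ is at least $E/(6L^2)$, and $\hat M_{K,T}\ge cK$. ∎

### A.4 Replacing Many Oscillations by Few

Let $\psi(x)=(1-|2x-1|)_+$. For an integer $J$, the tents $\psi_i(x)=\psi(Jx-i+1)$, $1\le i\le J$, occupy disjoint cells of $[0,1]$. Fix $0<\tau\le1/4$. We compare iid *dense* coefficients $b+\xi_i$, where $\xi_i=\pm\tau$ with equal probability, with iid *sparse* coefficients $b+\xi_i'$ of three types:

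- **(Z)** $b=0$ and $\xi'=0$. Put $A=\tau$ and $p=2$.
- **(S)** For $2\tau\le A\le1/4$, let $b=0$. Let $\xi'=\pm A$ with probability $\tau^2/(2A^2)$ each, and $\xi'=0$ otherwise. Put $p=4$.
- **(U)** For $A\ge2\tau$, let $b=\tau^2/A$. Let $\xi'=A$ with probability $\tau^2/(A^2+\tau^2)$, and $\xi'=-b$ otherwise. Put $p=3$.

In each case $\xi$ and $\xi'$ have the same moments of order less than $p$. Dense coefficients have absolute value in $[\tau/2,3\tau/2]$. The expected number of nonzero sparse coefficients is at most $J\tau^2/A^2$.

**Lemma 3.** *Let $g\ge1/2$ be bounded on $[0,1]$, and put $\lambda=2m/J$. Consider the Poisson process with intensity $m(g+\sum\theta_i\psi_i)$. Let $d$ be the total variation distance between its marginal laws under dense and under sparse coefficients $\theta_i$. Then, with an absolute constant $C$,*
$$d\le C\sqrt J\,\tau^2A^{p-2}\lambda^{p/2}\qquad\text{if }A^2\lambda\le1. \tag{A.5}$$
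*In case (U), we also have $d\le J\tau^2A\lambda^3$ if $A\lambda\le1$.*

*Proof.* Absorb $b\sum\psi_i$ into $g$. The cells are independent, so consider one of them, and let $u=\psi_i/g\le2$. The likelihood ratio of coefficient $\theta$ to coefficient $0$ is
$$\ell_\theta=e^{-\theta m\int\psi_i}\prod_x\{1+\theta u(x)\},$$
where the product runs over the points in the cell. Let $\ell$ and $\ell'$ be its averages over $\xi$ and $\xi'$. Let $\nu$ be the difference of the laws of $\xi'$ and $\xi$. Its moments satisfy $\nu_r=0$ for $r<p$ and $|\nu_r|\le2\tau^2A^{r-2}$ for $r\ge p$.

Put $w=(1-\tau^2u^2)^{-1/2}$, so that $1\le w\le1+\tau^2u^2$. Then $\ell\ge(\ell_\tau\ell_{-\tau})^{1/2}=\prod_x w(x)^{-1}$. The formula $\mathbb E_0\prod_x\varphi(x)=\exp\{m\int g(\varphi-1)\}$ gives
$$\chi^2:=\mathbb E_0\frac{(\ell'-\ell)^2}{\ell}\le e^{\rho_0}\iint e^{\rho_1(\theta+\theta')+\rho_2\theta\theta'}\,d\nu(\theta)\,d\nu(\theta'),$$
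where
$$\rho_0=m\!\int\! g(w-1)\le\tau^2\lambda,\quad\rho_1=m\!\int\!\psi_i(w-1)\le2\tau^2\lambda,\quad\rho_2=m\!\int\! gu^2w\le2\lambda .$$
Expand the integrand as $\sum c_{rr'}\theta^r\theta'^{r'}$, with $c_{rr'}\ge0$. Only terms with $r,r'\ge p$ survive integration. With $A_*=\lambda^{-1/2}\ge A\ge\tau$,
$$\chi^2\le4\tau^4A^{-4}(A/A_*)^{2p}\,e^{\rho_0+2\rho_1A_*+\rho_2A_*^2}\le4e^5\tau^4A^{2p-4}\lambda^p .$$
Kullback–Leibler divergence is at most $\chi^2$ and adds over cells. Pinsker's inequality now gives (A.5).

For the last claim, the Taylor coefficients of $\ell_\theta$ are dominated in absolute value by those of $e^{\theta m\int\psi_i}\prod_x\{1+\theta u(x)\}$. This has expectation $e^{2\theta m\int\psi_i}$, and $2m\int\psi_i\le\lambda$. Hence
$$\mathbb E_0|\ell-\ell'|\le\sum_{r\ge3}2\tau^2A^{r-2}\lambda^r/r!\le\tau^2A\lambda^3 .$$
Sum over the cells. ∎

The next lemma returns to samples of fixed size.

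**Lemma 4.** *Let $m=64n/\alpha$. Let $H,H'\ge1/2$ be random integrable functions on $[0,1]$. Suppose the marginal laws of the Poisson processes with intensities $mH$ and $mH'$ differ by at most $\alpha/4$ in total variation. If $\mathbb P\{M(H')>k\}\le\alpha/2$ and $\tilde M$ is honest, then some realization $f=H/\int H$ satisfies $\mathbb P_f\{\tilde M>k\}\le2\alpha$.*

*Proof.* By Chebyshev's inequality, the process has fewer than $n$ points with probability at most $\alpha/8$. Otherwise apply $\tilde M$ to $n$ of its points, chosen in random order. These are iid from the normalized intensity. Under $H'$ the result exceeds $k$ with probability at most $3\alpha/2$. So the average of $\mathbb P_f\{\tilde M>k\}$ over $H$ is at most $3\alpha/2+\alpha/4+\alpha/8$. ∎

By Markov's inequality we may take $k=2\mathbb EM(H')/\alpha$. If $H'$ is a constant plus $q$ multiples of tents, it is piecewise linear and $M(H')\le3q+3$.

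### A.5 Proof of Theorem 2

Take $m=64n/\alpha$, $J=K/4$, $\tau=a/8$, and $H=1+\sum\theta_i\psi_i$ with dense coefficients. Let $H'$ have sparse coefficients. The averages of a tent over its four bins are $\frac14,\frac34,\frac34,\frac14$. Since $a/16\le|\theta_i|\le3a/16$, every realization of $H/\int H$ belongs to $\mathcal F_0(K,a,60)$. Put
$$z=\sqrt J\tau^2\lambda=4s/(\alpha\sqrt K).$$

(i) Use type (Z). For small $c$ we have $\tau^2\lambda\le1$ and $d\le Cz\le\alpha/4$. Apply Lemma 4 with $k=1$.

(ii) Here $z\ge1$ and $\mathcal N\ge1$. Taking $H'=H$ in Lemma 4 gives the bound $CK$. For the other terms of (2.2), let $\eta=\eta(\alpha)$ be small and make the following choices.

| Type | $A$ | Bound on $d$ | Order of $J\tau^2/A^2$ |
|---|---|---|---|
| (S) | $\min\{1/4,\ \eta(z\lambda)^{-1/2}\}$ | $CzA^2\lambda\le C\eta^2$ | $Ka^2+s^2/\sqrt K$ |
| (U) | $\eta/(z\sqrt\lambda)$ | $CzA\sqrt\lambda=C\eta$ | $s^3/K$ |
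| (U) | $\eta/(J\tau^2\lambda^3)$ | $\eta$ | $(sn/K)^3$ |

In the first two rows $A^2\lambda\le1$. In the third, $A\lambda=\eta\tau^2/z^2\le1$. If $A\ge2\tau$, Lemmas 3 and 4 give a bound of the order in the last column. If $A<2\tau$, then $J\tau^2/A^2>K/16$, and that bound already follows from $CK$. ∎

### A.6 Proof of Corollary 1

For dyadic $K'\le K$, Cauchy–Schwarz within each coarse bin gives
$$\|\Pi_Kf-\Pi_{K'}f\|_2^2\le\Big(\frac K{K'}\Big)^2\frac1K\sum_{i<K}(\bar f_{i+1}-\bar f_i)^2 . \tag{A.6}$$

Let $f\in\mathcal G(k,\epsilon)$. It has a version with total variation at most $2k/\epsilon$, so $\|f-\Pi_Kf\|_1\le2k/(\epsilon K)$. Let $K$ be the smallest power of two with $K\ge4k/\epsilon^2$, and $K'$ the largest with $K'\le\epsilon k$. The density $\Pi_{K'}f$ has at most $\epsilon k$ modes, so $\|f-\Pi_{K'}f\|_1>\epsilon$. Hence $\|\Pi_Kf-\Pi_{K'}f\|_2\ge\epsilon/2$. By (A.6), $f\in\mathcal F_0(K,1,L)$ with $L=L(\epsilon)$. Since $\mathcal N(n,K,1)=\min(K,n^6/K^3)$, Theorem 1(i) gives the first claim.

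For the second claim, use the densities of Section A.5 with $a=1$ and $k/4<K\le k/2$. They are bounded by $2$ and have at most $k$ modes. For small $\epsilon$, a density with at most $\epsilon k$ modes is monotone on at least half of the $J$ cells. On such a cell, its average over the middle half lies between its averages over the outer quarters. For $H/\int H$, the outer averages are equal and differ from the middle one by at least an absolute constant. Each such cell therefore contributes at least $c/J$ to the $L^1$ distance. So these densities lie in $\mathcal G(k,\epsilon)$ for small $\epsilon$, and the proof of Theorem 2(ii) applies. ∎

### A.7 Proof of Theorem 3

Let $T=\lceil21/\epsilon^3\rceil$. For large $k$, choose a multiple $K$ of $T$ with $6k/\epsilon^2\le K\le7k/\epsilon^2$. Use $K$ equal bins, and divide the heights $\bar f_i$ into $K/T\le\epsilon k/3$ consecutive vectors $x_w\in[0,\infty)^T$.

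Let $V(x)$ be the largest $j$ for which some indices $i_0<\dots<i_{2j}$ satisfy $x_{i_0}>x_{i_1}<x_{i_2}>\dots<x_{i_{2j}}$. Such a pattern of averages yields the same pattern of values for any version of $f$. No high–low–high triple lies in one unimodal piece, so $\sum_wV(x_w)\le M(f)$. Put
$$\varphi(x)=\min_{y\ge0}\{V(y)+\|x-y\|_1\}.$$
The minimum exists because $V$ is lower semicontinuous. The function $\varphi$ is continuous, and $0\le\varphi\le V$.

Suppose $f\le1/\epsilon$ and $M(f)\le k$. The minimizers $y_w$ define a step function $y$ with
$$M(y)\le\sum_w\{V(y_w)+1\}\le\sum_w\varphi(x_w)+\frac KT,\qquad\|f-y\|_1\le\frac{2k}{\epsilon K}+\frac kK\le\frac\epsilon2 .$$
Normalizing $y$ gives a density within $\epsilon$ of $f$. Thus
$$\sum_w\varphi(x_w)\ge M_\epsilon(f)-\epsilon k/3. \tag{A.7}$$

Choose a polynomial $q$ within $1/4$ of $\varphi$ on $[0,2/\epsilon]^T$, and put
$$P(x)=q(x)-\tfrac14-\sum_{i\le T}(2\epsilon x_i/3)^d .$$
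For large $d>\deg q$, the last sum is at most $1/2$ on $[0,1/\epsilon]^T$. It also exceeds $|q|$ on the part of $[0,\infty)^T$ outside $[0,2/\epsilon]^T$. So $P\le\varphi$ on $[0,\infty)^T$, and $P\ge\varphi-1$ on $[0,1/\epsilon]^T$. In particular, $\sum_wP(x_w)\le M(f)$ for every density.

Take $2d$ independent Poisson samples of mean size $m=\lambda K$, with $\lambda=K^{-1/(4d)}$. Estimate each monomial $x_{i_1}\cdots x_{i_p}$ by $\lambda^{-p}N^{(1)}_{i_1}\cdots N^{(p)}_{i_p}$. This gives an unbiased estimator $\hat P$ of $\sum_wP(x_w)$. By independence of the groups,
$$\operatorname{Var}\hat P\le C\lambda^{-2d}(K+W_{2d}).$$
By (A.1), for large $\kappa'$ the statistic $\bar W=2(\hat W_{2d}+\kappa')$ lies in $[W_{2d},\,3W_{2d}+4\kappa']$ with probability at least $1-\alpha/3$. Set
$$\tilde M=\hat P-C'K^{1/4}(K+\bar W)^{1/2},$$
and set $\tilde M=0$ if the samples require more than $n$ observations. Choose $C'$ so that Chebyshev's inequality for $\hat P$ has error probability $\alpha/3$. Then $\tilde M$ is honest.

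With $\delta=1/(5d)$ and large $k$, the samples are available with probability at least $1-\alpha/3$. If $f\le1/\epsilon$, then $W_{2d}\le CK$. So with probability at least $1-\alpha$,
$$\tilde M\ge\sum_w\varphi(x_w)-K/T-CK^{3/4}.$$
Now use (A.7). ∎

### A.8 Proof of Theorem 4

(i) Choose $j_1$ with $L2^{-j_1\beta}\le1/(2L)$. For $K=2^l\ge2^{j_1}$ and $K'=2^{-j_1}K$, (6.1) gives $\|\Pi_Kf-\Pi_{K'}f\|_2\ge K'^{-\beta}/(2L)$. By (A.6), $f\in\mathcal F_\beta(K,K^{-\beta},L')$ for all such $K$, with $L'=L'(\beta,L)$. We may assume that $n$ is large.

If $\beta\ge\beta_*$, choose $2^{l_0}\asymp n^{4/(8\beta+3)}$ and $l=l_0-j$. Then
$$n_la^2/K^{3/4}\asymp2^{j(2\beta+3/4)}/\log(e+j).$$
For a large fixed $j$, Theorem 1(ii) gives $\hat M\ge cn^{\gamma}$.

If $\beta<\beta_*$, choose $K=2^{l_0}\asymp n^{3/(4\beta+2)}$. Then $s/\sqrt K\asymp K^{(1-4\beta)/6}\to\infty$, $s^3/K\asymp Ka^2=K^{1-2\beta}$, and $n^3\ge cK^2$. So $\mathcal N\ge cK^{1-2\beta}\ge cn^\gamma$, and Theorem 1(i) applies.

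For $l_0=0$, every block has $n_l\ge cn/\log\log n$. Make the same choices of $K$ with this quantity in place of $n$.

(ii) Let $m=64n/\alpha$. At level $j\ge0$ use $J=2^j$ tents $\psi_{ji}$ and amplitude $\tau_j=\tau_*J^{-\beta}$, where $\tau_*$ is chosen so that $\sum\tau_j=1/12$. Let $H=1+\sum_{j,i}\theta_{ji}\psi_{ji}$ have independent dense coefficients. Their shifts $b_j$ are determined by the types assigned below.

*Every realization is self-similar.* We have $7/8\le H\le9/8$ and
$$|H(x)-H(y)|\le\sum_j3\tau_j\min(1,2^j|x-y|)\le C|x-y|^\beta .$$
On a cell of level $j$, the coarser tents are linear, and the finer tents vanish at the endpoints and the midpoint. So the value of $H$ at the midpoint, minus its mean at the endpoints, equals $\theta_{ji}$. Hence $H$ differs from its cell average by at least $\tau_j/4$ somewhere in the cell. By Hölder continuity it differs by at least $\tau_j/8$ on a fixed fraction of the cell. Thus $H/\int H\in\mathcal S(\beta,L_0)$, and this density is at least $1/2$.

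*The replacement.* Let $\eta=\min(\beta,1/4)$, let $B\ge1$ be a large constant, and put
$$J_4=n^{4/(8\beta+3)}\le J_3=n^{3/(4\beta+2)},\qquad k_j=Bn^\gamma\sum_{p=3,4}\min(J/J_p,\,J_p/J)^\eta .$$
Note that $n^\gamma=\max(J_4,J_3^{1-2\beta})$ and $\sum_jk_j\le CBn^\gamma$.

To form $H'$, keep level $j$ dense, with $b_j=0$, if $J\le4k_j$. This includes all $J\le J_4$. At the other levels put $A_j=\tau_j\sqrt{J/k_j}>2\tau_j$. Use type (S) if $J\le J_3$ and type (U) if $J>J_3$. Level $j$ of $H'$ has at most $4k_j$ nonzero coefficients in expectation. So $H'$ has almost surely finitely many, and $\mathbb EM(H')\le CBn^\gamma$.

*The conditions of Lemma 3.* Let $\lambda_j=2m/J$. At a replaced level $J>J_4$, and $nJ^{-2\beta}=J_4^{3/4}(J_4/J)^{2\beta}$. Hence
$$A_j^2\lambda_j=2m\tau_j^2/k_j\le C/B\le1 .$$
For $J\le J_3$ we have $J^{1-2\beta}\le n^\gamma(J/J_3)^{1/2}$. For $\beta\le1/4$ this follows from $J_3^{1-2\beta}\le n^\gamma$, and for $\beta>1/4$ from $J_3^{1/2}\le J_4$. So at levels of type (S),
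$$A_j^2\le B^{-1}(J/J_3)^{1/4}.$$
For large $B$ these $A_j$ sum to at most $1/8$. Sparse coefficients of type (U) are nonnegative. Therefore every combination of dense, sparse, and omitted levels gives a function that is at least $3/4$.

*The distance.* Replace the levels one at a time, conditioning on all other levels. By (A.5), a level of type (S) costs at most
$$\frac{Cn^2J^{-4\beta-1/2}}{k_j}=\frac{CJ_4(J_4/J)^{4\beta+1/2}}{k_j}\le\frac CB\Big(\frac{J_4}J\Big)^{1/4}$$
in total variation. A level of type (U) costs at most
$$C\Big(\frac{n^3J^{-6\beta-1}}{k_j}\Big)^{1/2}=C\Big(\frac{J_3^{1-2\beta}(J_3/J)^{6\beta+1}}{k_j}\Big)^{1/2}\le\frac C{\sqrt B}\Big(\frac{J_3}J\Big)^{1/4}.$$
These costs sum to at most $C/\sqrt B\le\alpha/4$.

After the levels below $j$ have been replaced, the expected $L^1$ distance to $H'$ is at most $C\sum_{i\ge j}\tau_i$, which tends to zero. The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. So the bound $\alpha/4$ passes to the limit, and Lemma 4 completes the proof. ∎
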